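# A four-thirds law for the first layer of deep ReLU networks on closed manifolds of subexponential normalized volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation estimates for deep ReLU networks on a $d$-dimensional manifold in $\mathbb R^D$ can be made independent of $D$ by letting the first layer project the manifold linearly into a space of lower, "effective" dimension. Labate and Shi obtained such estimates with an effective dimension above $25{,}000\,d$ and suggested that the constant can be improved. We determine the optimal constant, as $d\to\infty$, for closed manifolds whose volume is at most $e^{o(d)}$ times that of the round sphere with the same reach. It equals $4/3$. For each fixed $\varepsilon>0$ and large $d$, a Gaussian matrix with $\lceil(4/3+\varepsilon)d\rceil$ rows embeds any such manifold, with high probability and with distortion depending only on $\varepsilon$. For small $\varepsilon$, this is fewer rows than the $2d+1$ of Whitney's projection argument. Conversely, we construct a connected manifold of polynomial normalized volume, and a bounded Lipschitz function on it, that cannot be approximated by networks with at most $(4/3-\varepsilon)d$ neurons in the first hidden layer, whatever their depth and weights.

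*Keywords:* approximation theory, deep neural network, Gaussian width, Johnson–Lindenstrauss lemma, manifold learning, reach

## 1. Introduction

Deep Neural Networks (NNs) often perform well on data with very many coordinates, although the cost of approximating a generic Hölder function grows exponentially with the number of variables. A standard explanation is that the data lie on a manifold $\mathcal M\subset\mathbb R^D$ of dimension $d\ll D$. Under this hypothesis, the approximation rates in [2, 3, 4] are governed by $d$, but the constants still depend on $D$.

Labate and Shi [1] confine the dependence on $D$ to the input layer. This layer maps $\mathcal M$ linearly into $\mathbb R^{d_e}$, and the remaining layers approximate a function of $d_e$ variables. For Hölder exponent $\beta\in(0,1]$, width $N_0$ and depth $L_0$, their error estimate has the form

$$C\left(N_0^2L_0^2\log_3(N_0+2)\right)^{-\beta/d_e},\qquad d_e=\left\lceil 828\left(24d+2d\log\tfrac{9\sqrt d}{\tau}+\log(2V_{\mathcal M}^2)\right)\right\rceil, \tag{1}$$

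where $\tau$ is the reach of $\mathcal M$, $V_{\mathcal M}$ is its volume, and $C$ is independent of $D$. After evaluating $d_e$ for the sphere, they suggest that its multiplicative constant can be improved [1, Remark 6]. We ask how far.

To separate the role of the dimension from that of the volume, define $\kappa=\kappa(\mathcal M)$ by

$$V_{\mathcal M}=e^{\kappa d}\,(2\pi e/d)^{d/2}\,\tau^d. \tag{2}$$

Up to a bounded factor, the *normalized volume* $e^{\kappa d}$ is the ratio of $V_{\mathcal M}$ to the volume of the round $d$-sphere with the same reach. Formula (1) becomes $d_e\approx(25{,}860+1{,}656\,\kappa)\,d$. The coefficient of $d$ is therefore isolated by letting $\kappa\to0$. Two values suggest themselves as the optimum: the sphere needs $d+1$ linear measurements, and Whitney's argument [7] gives $2d+1$ for every closed manifold. Neither is the answer.

*For closed manifolds with $\kappa\to0$ as $d\to\infty$, a projection of dimension $(4/3+o(1))d$ suffices. It is also necessary in the worst case, already when the normalized volume is polynomial in $d$.*

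The lower bound is given by a sphere that rotates as it travels along a closed curve. It holds even if the first layer is adapted to both the manifold and the target function. The upper bound shows that this example is extremal. Its proof first finds subexponentially many balls of radius $\tau$ whose interiors avoid $\mathcal M$ and which nearly touch every point of it. It then bounds the speed at which the contact set can rotate from one ball to the next.

Sec. 2 fixes the notation. Sec. 3 discusses earlier work and states the results, and Sec. 4 contains the proofs. One geometric construction is postponed to Appendix A.

## 2. Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes a positive absolute constant that may change from line to line.

A *closed submanifold* is a compact smooth submanifold of $\mathbb R^D$ without boundary, not necessarily connected, of dimension $d\ge2$. Its tangent space at $x$ is a linear subspace $T_x$, with orthogonal projection $P_x$.

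**Definition 1 (Reach).** The reach $\tau$ of $\mathcal M$ is the largest number such that every point at distance less than $\tau$ from $\mathcal M$ has exactly one nearest point in $\mathcal M$.

**Definition 2 (Secant width).** For a standard Gaussian vector $g\in\mathbb R^D$, set

$$w(\mathcal M)=\mathbb E\sup_{x,y\in\mathcal M,\ x\ne y}\frac{\langle g,x-y\rangle}{|x-y|}.$$

Both $w(\mathcal M)$ and $\kappa(\mathcal M)$ are invariant under dilations.

A ReLU NN is a composition of affine maps alternating with the coordinatewise map $t\mapsto\max\{t,0\}$, with at least one hidden layer. If its first hidden layer has $m$ neurons, then it computes a function of the form $G(Ax)$ with $A\in\mathbb R^{m\times D}$.

**Definition 3 (Optimal first-layer width).** Let $m^*(d,\kappa)$ be the least $m$ with the following property. For every $D$ and every closed $d$-dimensional submanifold $\mathcal M\subset\mathbb R^D$ with $\kappa(\mathcal M)\le\kappa$, the ReLU NNs with at most $m$ neurons in the first hidden layer are dense in $C(\mathcal M)$.

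## 3. Main Theorems

We begin with the related literature. Random projections enter the approximation theory of NNs in [1, 5, 6] through the Johnson–Lindenstrauss lemma for manifolds. That lemma is due to Baraniuk and Wakin [8]. It was refined by Clarkson [9], Eftekhari and Wakin [10], Dirksen [11], and Iwen, Schmidt and Tavakoli [12]. For fixed distortion, the best of these estimates have order $(1+\kappa)d$, with large or unspecified constants. For example, [10, Theorem 2] asks for more than $5{,}000\,d$ rows at distortion $1\pm1/3$. Lahiri, Gao and Ganguli [13] obtain much smaller constants for a model of random manifolds.

Lower bounds for low-distortion embeddings are proved in [14]. They involve unspecified constants and deteriorate as the distortion grows, so they do not restrict networks with arbitrary weights. Finally, the round sphere has the least volume among closed submanifolds of given dimension and reach [15]; see also [16]. To our knowledge, $2d+1$ was the smallest number of linear measurements known to suffice for all the manifolds considered here.

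Our first theorem bounds the secant width.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $\kappa_0>0$ and $d_0\in\mathbb N$ such that the following holds. If $d\ge d_0$, $D$ is arbitrary, and $\mathcal M\subset\mathbb R^D$ is a closed $d$-dimensional submanifold with $\kappa(\mathcal M)\le\kappa_0$, then*

$$w(\mathcal M)^2\le\left(\tfrac43+\varepsilon\right)d.$$

Inserting this bound into the scheme of [1] gives the following estimate.

**Corollary 1.** *For every $\varepsilon\in(0,1)$ there are $\kappa_0>0$ and $d_0\in\mathbb N$ such that the following holds. Let $\mathcal M\subset\mathbb R^D$ be a closed submanifold of dimension $d\ge d_0$, with $\kappa(\mathcal M)\le\kappa_0$ and Euclidean diameter $R_{\mathcal M}$. Let $m=\lceil(4/3+\varepsilon)d\rceil$, and let $A\in\mathbb R^{m\times D}$ have independent centered Gaussian entries of variance $1/m$. With probability at least $1-2e^{-\varepsilon^2m/3200}$,*

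$$\tfrac{\varepsilon}{20}|x-y|\le|Ax-Ay|\le2|x-y|\qquad\text{for all }x,y\in\mathcal M. \tag{3}$$

*Suppose that (3) holds and that $|f(x)-f(y)|\le\Lambda|x-y|^\beta$ on $\mathcal M$, with $\beta\in(0,1]$. Then for all $N,L\in\mathbb N$ there is a ReLU NN $\Phi$ with*

$$\max_{\mathcal M}|f-\Phi|\le131\sqrt m\,\Lambda\,(40R_{\mathcal M}/\varepsilon)^\beta\left(N^2L^2\log_3(N+2)\right)^{-\beta/m}.$$

*Its first hidden layer has $m$ neurons and weight matrix $A/(2R_{\mathcal M})$. It is followed by at most $11L+18+2m$ hidden layers of width at most $3^{m+3}\max\{m\lfloor N^{1/m}\rfloor,N+2\}$.*

**Remark 1.** If one keeps the distortion $1\pm1/3$ used in [1], the same proof shows that $(12+o(1))d$ Gaussian rows suffice as $d\to\infty$ and $\kappa\to0$. Unlike [1], we do not track the size of the weights in the later layers.

Our second theorem shows that $4/3$ cannot be lowered.

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\varepsilon\in(0,1/12]$ and all sufficiently large $d$, there exist*

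- *a closed submanifold $\mathcal M\subset\mathbb R^{2d+1}$, diffeomorphic to $S^1\times S^{d-1}$, with $\frac12\le\tau\le1$ and $\kappa(\mathcal M)\le C(\log d)/d$;*
- *a smooth function $f:\mathbb R^{2d+1}\to[-1,1]$ with $|\nabla f|\le1$,*

*with the following property. For every $m\le(4/3-\varepsilon)d$, every $A\in\mathbb R^{m\times(2d+1)}$ and every function $G:\mathbb R^m\to\mathbb R$,*

$$\sup_{x\in\mathcal M}|f(x)-G(Ax)|\ge\sqrt\varepsilon/C.$$

In particular, no such $A$ is injective on $\mathcal M$. By Gordon's inequality (15) below, the constant in Theorem 1 is therefore optimal as well.

**Corollary 2.** *Let $\kappa_d\to0$ with $\kappa_d\ge C(\log d)/d$, where $C$ is the constant of Theorem 2. Then*

$$\lim_{d\to\infty}\frac{m^*(d,\kappa_d)}{d}=\frac43.$$

*The same limit holds if Definition 3 restricts the width of all hidden layers.*

**Remark 2.** Some restriction on $\kappa$ is necessary. Consider two round $d$-spheres of radius $2$ forming a Hopf link in $\mathbb R^{2d+1}$, at distance $2$ from each other. Their union has reach at least $1$, so $\kappa\le\log2+O(1/d)$. The map $(x,y)\mapsto(x-y)/|x-y|$ on their product has degree $\pm1$, so every direction is a secant direction. Together with Whitney's argument, this gives $m^*(d,\kappa)=2d+1$ for fixed $\kappa>\log2$ and large $d$.

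The theorems of [1] formally assume $\kappa\ge\log(21/\sqrt{8\pi e})\approx0.93$, where this classical answer applies. That assumption comes from the embedding theorem of [10]. It is described as relaxable in [1, Remark 11] and is removed in [12]. Our results concern small $\kappa$, which includes the sphere of [1, Remark 6]. We do not determine the optimal constant for fixed $\kappa\in(0,\log2]$.

**Remark 3.** Theorem 2 limits the dimension of the projection, which in the scheme of [1] also sets the exponent in (1). Other constructions reach the exponent $\beta/d$; see Nagler and Langer [17]. Theorem 2 applies to their first layers too. Our results are asymptotic, and the proof gives no practical values of $\kappa_0$ and $d_0$.

## 4. Proofs of the theorems

### 4.1. Proof of Theorem 1

We use Federer's criterion [18, Theorem 4.18]: a closed submanifold has reach at least $\tau$ if and only if

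$$\operatorname{dist}(y-x,T_x)\le\frac{|y-x|^2}{2\tau}\qquad\text{for all }x,y\in\mathcal M. \tag{4}$$

Throughout this subsection we normalize $\tau=1$. We recall three further facts.

- **(R1)** Unit-speed geodesics satisfy $|\gamma''|\le1$ [19, Proposition 6.1].
- **(R2)** If $|x-y|<2$, then $x$ and $y$ are joined by a geodesic of length at most $2\arcsin(|x-y|/2)$, and the angle between $T_x$ and $T_y$ is at most this length [20]. Hence $\|P_x-P_y\|\le2|x-y|$ for all $x,y\in\mathcal M$.
- **(R3)** For $x\in\mathcal M$ and $s\le1/4$, the volume of $\mathcal M\cap B(x,s)$ is at least that of a Euclidean $d$-ball of radius $s/2$ [19, Lemma 5.3].

If $\kappa\le1$ and $s\le1$, a packing argument and (R3) give an $s$-net of $\mathcal M$ with at most $(C/s)^d$ points. By (R2), the unit tangent bundle can then be covered by $(C/s)^{2d}$ balls of radius $s$ in $\mathbb R^{2D}$.

Call $c\in\mathbb R^D$ a *center* if $\operatorname{dist}(c,\mathcal M)\ge1$. By (4), $y+\nu$ is a center whenever $\nu$ is a unit normal at $y\in\mathcal M$. Our first lemma finds a small set of centers that serves the whole manifold. Its Gaussian weights are in the spirit of Huisken's monotonicity formula [21].

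**Lemma 1.** *Let $0<\eta\le1/4$ and $\kappa(\mathcal M)\le\eta^2$. If $d$ is sufficiently large in terms of $\eta$, there is a set $\mathcal C$ of at most $e^{3\eta d}$ centers with $\operatorname{dist}(x,\mathcal C)\le1+9\eta$ for every $x\in\mathcal M$.*

*Proof.* Let $H$ be the mean curvature vector, normalized as $1/d$ times the trace of the second fundamental form. By (R1), $|H|\le1$. Write $H(y)=|H(y)|\nu(y)$ with $\nu(y)$ a unit normal. Fix $x\in\mathcal M$ and set

$$\varphi(y)=\tfrac12|x-y|^2,\qquad p(y)=\operatorname{dist}(x-y,T_y),\qquad q(y)=\langle H(y),x-y\rangle.$$

By (4), $|q|\le p\le\varphi$. The Laplacian of $\varphi$ on $\mathcal M$ is $d(1-q)$, and $|\nabla_{\mathcal M}\varphi|^2=2\varphi-p^2$.

For $\lambda>0$, let $Z(\lambda)=\int_{\mathcal M}e^{-\lambda d\varphi}$. A bar will denote the average with respect to the density $e^{-\lambda d\varphi}/Z(\lambda)$. Integration by parts gives $1-\bar q=\lambda(2\bar\varphi-\overline{p^2})$. Since $\overline{p^2}\ge\bar q^{\,2}$,

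$$\bar\varphi\ge\max\{\bar q,F_\lambda(\bar q)\},\qquad F_\lambda(s)=\frac{1-s}{2\lambda}+\frac{s^2}2.$$

Let $s_\lambda\in(0,1)$ be the fixed point of $F_\lambda$, so that $\lambda=(1-s_\lambda)/(s_\lambda(2-s_\lambda))$. Then $2\lambda s_\lambda<1$, so $F_\lambda$ decreases on $(-\infty,s_\lambda]$. Its slope there is at most $-1$ if $\lambda\le1/4$. Considering the cases $\bar q\le s_\lambda$ and $\bar q\ge s_\lambda$, we obtain

$$\bar\varphi\ge s_\lambda\quad(\lambda>0),\qquad\bar\varphi-\bar q\le2(\bar\varphi-s_\lambda)\quad(0<\lambda\le\tfrac14). \tag{5}$$

We have $(\log Z)'=-d\bar\varphi$ and $Z(0)=V_{\mathcal M}$. Laplace's method gives $Z(\lambda)\sim(2\pi/(\lambda d))^{d/2}$ as $\lambda\to\infty$. Differentiation verifies the first equality in

$$\int_0^\lambda s_t\,dt=\lambda s_\lambda-\tfrac12\log\big(s_\lambda(2-s_\lambda)\big)=\tfrac12+\tfrac12\log\lambda+o(1).$$

Subtracting and using (2), we find

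$$\int_0^\infty(\bar\varphi-s_\lambda)\,d\lambda=\kappa(\mathcal M). \tag{6}$$

By (5) and (6), some $\lambda\in(0,\eta]$ satisfies $\bar\varphi-\bar q\le2\eta$. By Markov's inequality, the set $\mathcal G_x=\{y:\varphi(y)-q(y)\le4\eta\}$ has probability at least $1/2$ for this $\lambda$. Hence

$$\operatorname{vol}(\mathcal G_x)\ge\tfrac12Z(\lambda)\ge\tfrac12V_{\mathcal M}e^{-d(\lambda+\kappa)}\ge\tfrac12V_{\mathcal M}e^{-2\eta d}.$$

For $y\in\mathcal G_x$, we claim that $\varphi-\langle\nu,x-y\rangle\le8\eta$. If $\langle\nu,x-y\rangle\ge0$, this inner product is at least $q$, and the claim follows. Otherwise $q\le0$, so $\varphi\le4\eta$, and (4) bounds the expression by $2\varphi$. The claim gives $|x-y-\nu(y)|^2\le1+16\eta$. Thus $x$ is within $1+8\eta$ of the center $y+\nu(y)$.

Choose $\lfloor e^{3\eta d}\rfloor$ independent uniform points of $\mathcal M$. The probability that they miss $\mathcal G_x$ for some $x$ in a fixed $\eta$-net is at most

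$$(C/\eta)^d\exp\left(-\tfrac12\lfloor e^{3\eta d}\rfloor e^{-2\eta d}\right),$$

which is less than $1$ for large $d$. The centers $y+\nu(y)$ of a successful sample form $\mathcal C$. $\square$

For a center $c$, put $h_c(y)=\frac12(|y-c|^2-1)$. Note that $h_c(y)\ge-\operatorname{dist}(y,\mathcal M)$. A unit vector $n$ is an *$\eta$-contact direction* for $c$ if $\operatorname{dist}(c+n,\mathcal M)\le\eta$. For every unit vector $n$, fix a point $z\in\mathcal M$ nearest to $c+n$ and define

$$E(c,n)=T_z+\mathbb Rn.$$

This subspace has dimension at most $d+1$. Part (c) of the next lemma rests on the estimate for convex hulls of subsets of a set of positive reach in [22], which we reprove in the form we need.

**Lemma 2.** *Let $c$ be a center and $0<\eta\le1$.*

*(a) If $z\in\mathcal M$ and $|z-c|\le1+\eta$, then $|P_z(z-c)|\le4\sqrt\eta$.*

*(b) If $n$ is an $\eta$-contact direction, $\operatorname{dist}(y,\mathcal M)\le\eta$ and $|y-c|\le4$, then*

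$$\operatorname{dist}(y-c,E(c,n))^2\le|y-c-n|^2\,h_c(y)+C\sqrt\eta.$$

*(c) If $U$ is a random $\eta$-contact direction and $\mathbb EU=tn$ with $t>0$ and $|n|=1$, then*

$$t\operatorname{dist}(c+n,\mathcal M)^2\le C\sqrt\eta.$$

*Proof.* (a) Follow the unit-speed geodesic from $z$ in the direction of $-P_z(z-c)$. By (R1), for $0\le s\le1$,

$$1\le|\gamma(s)-c|^2\le(1+\eta)^2-2s|P_z(z-c)|+4s^2.$$

Take $s=\sqrt\eta$.

(b) Let $z$ be the point defining $E(c,n)$, and put $v=y-c-n$ and $Q=I-P_z$. By (4), $|Qv|^2\le|v|^4/4+C\eta$. The vector $Qn$ lies in $E(c,n)\cap T_z^\perp$ and has norm at most $1$. Therefore

$$|Qv|^2\ge\operatorname{dist}(v,E(c,n))^2+\langle Qn,v\rangle^2.$$

By (a), $\langle Qn,v\rangle$ differs by at most $C\sqrt\eta$ from $\langle n,v\rangle=h_c(y)-|v|^2/2$. Thus

$$\operatorname{dist}(v,E(c,n))^2\le|v|^2h_c(y)-h_c(y)^2+C\sqrt\eta.$$

This proves (b), because $n\in E(c,n)$.

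(c) Let $z\in\mathcal M$ be nearest to $c+tn$, at distance $\rho$. The vector $c+tn-z$ is normal at $z$, and $\rho\le\mathbb E|U-tn|+\eta\le1+\eta$. By (4),

$$\langle c+tn-z,\,c+U-z\rangle\le\rho\left(\tfrac12|c+U-z|^2+C\eta\right).$$

Taking expectations gives $\rho^2\le\rho\big(\frac12(\rho^2+1-t^2)+C\eta\big)$. It follows that $(1-\rho)^2\ge t^2-C\eta$, which also holds if $\rho=0$. Since $\rho\le1+\eta$, we get $\rho\le1-t+C\sqrt\eta$. Finally, $|z-c|\ge1$ gives

$$t|z-c-n|^2=\rho^2-(1-t)|z-c|^2+t(1-t)\le\rho^2-(1-t)^2\le C\sqrt\eta.\qquad\square$$

The constant $4/3$ comes from the factor $2$ in the next lemma. It says that a family of short secants can spread into a second subspace of dimension about $d$ only if it also has a large common component.

**Lemma 3.** *For every $\varepsilon>0$, the following holds for all sufficiently small $r>0$, uniformly in $\mathcal M$, $d$ and $D$. Let $U,U'$ be jointly distributed random $r^{200}$-contact directions for fixed centers $c,c'$. Suppose that $\delta=(c'+U')-(c+U)$ always satisfies $|\delta|\le r$.*

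*Then there are deterministic orthogonal subspaces $W_1,W_2$, each of dimension at most $d+3$, with the following property. Whenever $\lambda^2+\mu^2=1$, the vector $Y=\lambda\delta/r+\mu U$ satisfies*

$$\operatorname{dist}(Y,W_1+W_2)\le\varepsilon\quad\text{always},\qquad2\,\mathbb E|P_{W_2}Y|^2\le|\mathbb EY|^2+\varepsilon. \tag{7}$$

*Proof.* Suppose that there is a sequence of counterexamples with $r\to0$. We pass to subsequences so that all bounded scalar quantities below converge. Constants in $O(\cdot)$ may depend on the sequence, but not on its index or on the random outcome. Put

$$\Delta=c'-c,\qquad a=\mathbb EU,\qquad a'=\mathbb EU',\qquad t=|a|,\qquad t'=|a'|.$$

**Step 1: choice of the subspaces.** Call a subspace $W$ *admissible* if $\dim W\le d+3$, $\Delta\in W$, and one of the variables $U,U'$ is always within $r^2$ of $W$. By Lemma 2(b) with $y=c+U$,

$$\operatorname{dist}(U,E(c,n))\le r^2\quad\text{for every }O(r^{50})\text{-contact direction }n\text{ for }c. \tag{8}$$

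The same holds for $U'$ and $c'$. In particular, admissible subspaces exist. Define

$$\alpha=2r^{-2}\inf_{W\text{ admissible}}\mathbb E\operatorname{dist}(\delta,W)^2\in[0,2].$$

Let $W_1$ be admissible and attain $\alpha$ up to an error $r$. If $U$ is the variable close to $W_1$, let $W_2$ be the projection of $E(c',n')$ onto $W_1^\perp$, where $n'$ is any value of $U'$. In the other case, exchange the roles of the two variables.

By (8), both $U$ and $U'$ are within $r^2$ of $W_1+W_2$. Hence $\operatorname{dist}(Y,W_1+W_2)=O(r)$, which is the first assertion in (7). In both cases $\operatorname{dist}(U,W_1)=O(r)$, because $U=U'+\Delta-\delta$. Thus $2\mathbb E|P_{W_2}Y|^2\le\lambda^2\alpha+O(r)$. To reach a contradiction, it suffices to prove, for any sequence of pairs $(\lambda,\mu)$, that

$$\lambda^2\alpha\le|\mathbb EY|^2+o(1). \tag{9}$$

**Step 2: concentrated directions.** Suppose that $t\to1$. Some value $n$ of $U$ satisfies $\mathbb E|U-n|^2\le2(1-t^2)$. The admissible subspace $E(c,n)+\mathbb R\Delta$ contains $T_z$ for a point $z$ within $r^{200}$ of $c+n$. By (4) and (R2),

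$$\operatorname{dist}(\delta,T_z)\le Cr^2+2r|U-n|.$$

Hence $\alpha\to0$, and (9) holds. The case $t'\to1$ is symmetric. From now on, both $t$ and $t'$ stay bounded away from $1$.

**Step 3: the centers are close.** If $t>0$, Lemma 2(c) gives $t\operatorname{dist}(c+a/t,\mathcal M)\le Cr^{50}$. Consequently $t\,h_{c'}(c+a/t)\ge-Cr^{50}$, that is,

$$\langle\Delta,a\rangle\le\tfrac t2|\Delta|^2+Cr^{50}.$$

This is also true if $t=0$. Adding the symmetric inequality and using $\mathbb E\delta=\Delta+a'-a$, we get

$$\langle\mathbb E\delta,\Delta\rangle\ge\left(1-\tfrac{t+t'}2\right)|\Delta|^2-Cr^{50}. \tag{10}$$

The left side is at most $r|\Delta|$, so $\Delta=O(r)$. Therefore $U'-U$, $a'-a$ and $t'-t$ are all $O(r)$.

**Step 4: the rotation estimate.** Call $(n,n')$ a *close pair* if $n$ and $n'$ are $O(r^{50})$-contact directions for $c$ and $c'$, respectively, and $n'-n=O(r)$. For a close pair, the numbers

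$$h=h_c(c'+n')=\tfrac12|\Delta|^2+\langle\Delta,n'\rangle,\qquad h'=h_{c'}(c+n)=\tfrac12|\Delta|^2-\langle\Delta,n\rangle$$

are at least $-O(r^{50})$. Their sum is $\langle\Delta+n'-n,\Delta\rangle=O(r^2)$. Hence

$$h,\quad h',\quad\langle\Delta,n\rangle,\quad\langle\Delta,n'\rangle\quad\text{are all }O(r^2). \tag{11}$$

This applies in particular to every value of $(U,U')$. We claim that every deterministic close pair satisfies

$$r^2\alpha\le\max\{1-\langle n,a\rangle^2,\ 1-\langle n',a'\rangle^2\}\,\langle\Delta+n'-n,\Delta\rangle+o(r^2). \tag{12}$$

By symmetry, assume $h\le h'$. The subspace $W=E(c,n)+\mathbb R\Delta+\mathbb Rn'$ is admissible by (8). Put

$$s=\sqrt r,\qquad k=\frac{n'+sU'}{|n'+sU'|},\qquad y=c'+k.$$

For each value of $U'$, apply Lemma 2(c) to the distribution on $\{n',U'\}$ with weights proportional to $1$ and $s$. This gives $\operatorname{dist}(y,\mathcal M)=O(r^{12})$. Moreover,

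$$\operatorname{dist}(y-c,W)=\frac{s\operatorname{dist}(U',W)}{|n'+sU'|},\qquad y-c-n=s\big(U'-\langle n',U'\rangle n'\big)+O(s^2).$$

The vector $k-n'$ is a combination of $n'$ and $U'$ with coefficients $O(s)$. Thus (11) gives $h_c(y)=h+O(sr^2)$. Apply Lemma 2(b), whose error term is now $O(r^6)$, and divide by $s^2$. We obtain

$$\operatorname{dist}(U',W)^2\le\big(1-\langle n',U'\rangle^2\big)h+O(sr^2).$$

We also have $\operatorname{dist}(\delta,W)\le\operatorname{dist}(U',W)+r^2$. Take expectations, and use $\mathbb E\langle n',U'\rangle^2\ge\langle n',a'\rangle^2$ and $-O(r^{50})\le2h\le h+h'$. This proves (12).

**Step 5: conclusion.** Let $t_0<1$ be the common limit of $t$ and $t'$, and set

$$\alpha_0=\lim\alpha,\qquad\xi=\lim r^{-2}\langle\mathbb E\delta,\Delta\rangle,\qquad\zeta=\lim r^{-2}|\Delta|^2.$$

We show that

$$\xi\ge\alpha_0,\qquad\xi\ge(1-t_0)\zeta+\frac{t_0}{1-t_0^2}\,\alpha_0. \tag{13}$$

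For the first inequality, apply (12) to a value of $(U,U')$ at which $\langle\delta,\Delta\rangle$ is at most its mean. If $t_0=0$, the second inequality follows from (10). If $t_0>0$, then $(a/t,a'/t')$ is a close pair by Lemma 2(c). For this pair, (11) gives

$$\langle\Delta+n'-n,\Delta\rangle=|\Delta|^2+t^{-1}\big(\langle\mathbb E\delta,\Delta\rangle-|\Delta|^2\big)+O(r^3).$$

So (12) yields $\alpha_0\le(1-t_0^2)\big(\zeta+(\xi-\zeta)/t_0\big)$, which is the second inequality.

Next, (13) implies $\xi^2\ge\alpha_0\zeta$:

- If $\zeta\le\alpha_0$, use the first inequality.
- If $\zeta>\alpha_0$ and $t_0\le1/2$, the second gives $\xi\ge(\zeta+\alpha_0)/2$.
- If $t_0>1/2$, the second and the arithmetic–geometric mean inequality give $\xi^2\ge\frac{4t_0}{1+t_0}\alpha_0\zeta\ge\alpha_0\zeta$.

If $\zeta=0$, then $\xi=0$, so $\alpha_0=0$ and (9) holds. If $\zeta>0$, then $\langle a,\Delta\rangle=O(r^2)$ shows that $\langle\mathbb EY,\Delta\rangle/|\Delta|=\lambda\xi/\sqrt\zeta+o(1)$. Hence $|\mathbb EY|^2\ge\lambda^2\alpha_0-o(1)$, which is (9). $\square$

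**Proof of Theorem 1.** It suffices to prove $w(\mathcal M)\le(\sqrt{4/3}+C\sqrt\varepsilon)\sqrt d$ for small $\varepsilon$. Choose $r\le\varepsilon$ as in Lemma 3, and set $\eta=r^{200}/9$ and $\kappa_0=\eta^2$. Let $d$ be large and take $\mathcal C$ from Lemma 1. Then $\log|\mathcal C|\le\varepsilon^2d$, and the sets

$$\mathcal M_c=\{x\in\mathcal M:|x-c|\le1+r^{200}\},\qquad c\in\mathcal C,$$

cover $\mathcal M$. We use Dudley's inequality and Gaussian concentration in their standard forms [23].

**Step 1: one pair of centers.** Fix $c,c'\in\mathcal C$ and $\lambda^2+\mu^2=1$. Let $\mathcal T$ be the set of vectors $\lambda v+\mu(x-c)$, where $x\in\mathcal M_c$, $v\in T_x$ is a unit vector, and $x'=\exp_x((r-r^2)v)$ lies in $\mathcal M_{c'}$. By Lemma 2(a), these vectors have squared norm at most $1+C\varepsilon$. If $\mathcal T$ is nonempty, we claim that

$$\mathbb E\max_{X\in\mathcal T}\langle g,X\rangle\le\big(\sqrt{4/3}+C\sqrt\varepsilon\big)\sqrt d. \tag{14}$$

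The pairs $(x,v)$ form a compact set, so we may choose a maximizing pair measurably in $g$. Let $X$ be the corresponding vector. Apply Lemma 3 to $U=(x-c)/|x-c|$ and $U'=(x'-c')/|x'-c'|$. Here $|\delta|\le r$, and (R1) gives $|X-Y|\le Cr$. Writing $P_i=P_{W_i}$, we obtain

$$|(I-P_1-P_2)X|\le C\varepsilon,\qquad2\,\mathbb E|P_2X|^2\le|\mathbb EX|^2+C\varepsilon.$$

Put $\sigma_i^2=\mathbb E|P_i(X-\mathbb EX)|^2$. Since $\sigma_1^2+\sigma_2^2\le\mathbb E|X|^2-|\mathbb EX|^2$, it follows that

$$\sigma_1^2+3\sigma_2^2\le1+C\varepsilon.$$

The subspaces are deterministic and $g$ is centered. Two applications of Cauchy–Schwarz therefore give

$$\mathbb E\langle g,(P_1+P_2)X\rangle\le\sqrt{d+3}\,(\sigma_1+\sigma_2)\le\sqrt{d+3}\,\sqrt{\tfrac43(1+C\varepsilon)}.$$

The remainder $(I-P_1-P_2)X$ lies in the deterministic set $(I-P_1-P_2)\mathcal T\cap\overline B(0,C\varepsilon)$. This set can be covered by $(C/s)^{2d}$ balls of radius $s\le1$. By Dudley's inequality, its contribution is at most

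$$C\int_0^{C\varepsilon}\sqrt{d\log(C/s)}\,ds\le C\sqrt{\varepsilon d}.$$

This proves (14).

**Step 2: all centers.** Define

$$R=\max_{c\in\mathcal C,\ x\in\mathcal M_c}\big(|P_xg|^2+\langle g,x-c\rangle^2\big)^{1/2},\qquad Q=\max_{c\ne c'\in\mathcal C}\frac{\langle g,c-c'\rangle}{|c-c'|},$$

with $Q=0$ if $|\mathcal C|=1$. Restrict $(\lambda,\mu)$ to $J=\lceil1/\varepsilon\rceil$ equally spaced points of the circle. Then $R\cos(\pi/J)$ is bounded by the largest of at most $J|\mathcal C|^2$ maxima of the type in (14). Each is a $2$-Lipschitz function of $g$. By Gaussian concentration, taking the largest adds at most $2\sqrt{2\log(J|\mathcal C|^2)}$ to the expectation. Thus, for large $d$,

$$\mathbb ER\le\big(\sqrt{4/3}+C\sqrt\varepsilon\big)\sqrt d,\qquad\mathbb EQ\le\sqrt{2\log(|\mathcal C|^2)}\le2\varepsilon\sqrt d.$$

**Step 3: all secants.** It remains to show that $|\langle g,x-y\rangle|\le(R+8Q)|x-y|$ for all $x,y\in\mathcal M$. Let $x\in\mathcal M_c$ and $y\in\mathcal M_{c'}$. If $|x-y|\ge2$, then

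$$|\langle g,x-y\rangle|\le2R+Q(|x-y|+4)\le(R+3Q)|x-y|.$$

If $|x-y|<2$, join $x$ to $y$ by a unit-speed geodesic $\gamma$ of length $\ell\le2\arcsin(|x-y|/2)$. Put $\psi(s)=\langle g,\gamma(s)-c\rangle$. Each point $\gamma(s)$ lies in some $\mathcal M_{c''}$ with $|c''-c|\le8$. Therefore

$$\psi'(s)^2+\psi(s)^2\le(R+8Q)^2.$$

For any $R_1>R+8Q$, the function $\arcsin(\psi/R_1)$ is consequently $1$-Lipschitz. Hence

$$|\psi(\ell)-\psi(0)|\le2R_1\sin(\ell/2)\le R_1|x-y|.$$

Let $R_1$ decrease to $R+8Q$ and take expectations. $\square$

### 4.2. Proof of Theorem 2

The proof has three parts. We first describe a helicoid that satisfies (4) with $\tau=1$ and has a large cone of secants. We then choose polynomially many rotations of this cone so that every kernel meets one of them. Finally, we join the corresponding pieces into one closed manifold.

Write $\mathbb R^{2d+1}=\mathbb R\times\mathbb R^d\times\mathbb R^d$ and $e_0=(1,0,0)$. Define

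$$\Sigma=\left\{\Big(\theta,\ \cos\tfrac\theta{\sqrt2}\;n,\ \sin\tfrac\theta{\sqrt2}\;n\Big):\theta\in\mathbb R,\ n\in S^{d-1}\right\},$$

$$\mathcal Z_\varepsilon=\left\{(1,z_1,z_2):\ z_1\perp z_2,\quad0<|z_1|\le30,\quad|z_2|^2\le\tfrac12-\varepsilon\right\}.$$

**Lemma 4.** *(a) For all $x,y\in\Sigma$, we have $\operatorname{dist}(y-x,T_x\Sigma)\le|y-x|^2/2$.*

*(b) For every $z\in\mathcal Z_\varepsilon$ there are $\theta\in[\sqrt\varepsilon/C,\pi/\sqrt2)$ and points $x_\pm\in\Sigma$, with first coordinates $\pm\theta$, such that $x_+-x_-=2\theta z$.*

*Proof.* Throughout, $\psi=\theta/\sqrt2$.

(a) Screw motions preserve $\Sigma$, so we may take $x=(0,n,0)$ and $y=(\theta,\cos\psi\,n',\sin\psi\,n')$. Put $u=\langle n,n'\rangle$ and $S=\sin\psi$. The tangent space at $x$ is spanned by $\{0\}\times n^\perp\times\{0\}$ and $(1,0,n/\sqrt2)$. Hence

$$\operatorname{dist}(y-x,T_x\Sigma)^2=(1-u\cos\psi)^2+2\psi^2+S^2-\tfrac13(2\psi+uS)^2,$$

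while $|y-x|^2/2=\psi^2+1-u\cos\psi$. Since $-u^2\le1-2u$, it suffices to prove

$$\tfrac23\psi^2-\tfrac43u\psi S+\tfrac43S^2-\tfrac23uS^2\le2\psi^2(1-u\cos\psi)+\psi^4.$$

Both sides are affine in $u\in[-1,1]$. For $u=1$, the left side is $\frac23(\psi-S)^2\le\psi^4$. For $u=-1$, the left side is at most $4\psi^2$. The right side is then at least $4\psi^2$, because $\cos\psi\ge1-\psi^2/2$.

(b) Consider

$$F(\theta)=\theta^2\left(\frac{|z_1|^2}{\cos^2\psi}+\frac{|z_2|^2}{\sin^2\psi}\right).$$

We have $F(\theta)\le1-2\varepsilon+C\theta^2$ for $0<\theta\le1$, and $F(\theta)\to\infty$ as $\theta\uparrow\pi/\sqrt2$. Thus $F(\theta)=1$ for some $\theta$ in the stated range. Since $z_1\perp z_2$, the vectors $n_\pm=\theta(z_2/\sin\psi\pm z_1/\cos\psi)$ have norm $1$. Take $x_\pm=(\pm\theta,\cos\psi\,n_\pm,\pm\sin\psi\,n_\pm)$. $\square$

From now on, $0<\varepsilon\le1/12$ and $m=\lfloor(4/3-\varepsilon)d\rfloor$. Smaller values of $m$ follow by adding zero rows to $A$.

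Without the condition $z_1\perp z_2$, the threshold in the next lemma would be an instance of the phase transition for convex cones [24]. We handle this nonconvex condition by a sign change.

**Lemma 5.** *For $d$ sufficiently large in terms of $\varepsilon$, a uniformly random subspace of codimension $m$ in $\mathbb R^{2d+1}$ meets $\mathcal Z_\varepsilon$ with probability at least $\sqrt\varepsilon/3$.*

*Proof.* Realize the subspace as the kernel of a standard Gaussian matrix $(b,G_1,G_2)$, with $b\in\mathbb R^m$ and $G_1,G_2\in\mathbb R^{m\times d}$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $G_1$. It has rank $k=m-d$.

Let $u$ be the minimum-norm solution of $\Pi G_2u=-\Pi b$. By Hotelling's identity, $|u|^2$ is distributed as a ratio $\chi_k^2/\chi^2_{d-k+1}$ of independent chi-square variables. It therefore converges in probability to

$$\frac{1/3-\varepsilon}{2/3+\varepsilon}\le\frac12-2\varepsilon.$$

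So $|u|^2\le\frac12-\frac32\varepsilon$ with probability $1-o(1)$, and we work on this event. Choose $v\in\ker\Pi G_2$, depending only on $\Pi G_2$, with $|v|^2=\varepsilon/2$. Then $v\perp u$. For $|t|\le1$, set

$$z_2(t)=u+tv,\qquad z_1(t)=-G_1^+\big(b+G_2z_2(t)\big),$$

where $G_1^+$ is the pseudoinverse. The vector $(1,z_1(t),z_2(t))$ lies in the kernel, and $|z_2(t)|^2\le\frac12-\varepsilon$.

Almost surely $z_1(t)\ne0$ for all $t$, since $(I-\Pi)(b+G_2u)$ and $(I-\Pi)G_2v$ are linearly independent. The standard bounds on extreme singular values of Gaussian matrices [23] and $m\ge5d/4-1$ show that, with probability $1-o(1)$,

$$\max_{|t|\le1}|z_1(t)|\le\frac{2\sqrt m+\sqrt d}{\sqrt m-\sqrt d}+1\le30.$$

Now condition on $G_1$, $\Pi b$ and $\Pi G_2$. We have

$$\phi(t):=\langle z_1(t),z_2(t)\rangle=-\langle y_t,\,b+G_2z_2(t)\rangle,\qquad y_t=(G_1^+)^{\mathsf T}z_2(t).$$

The vectors $y_{\pm1}$ are nonzero and lie in the range of $G_1$. Thus $\phi(1)$ and $\phi(-1)$ are centered and jointly Gaussian, with correlation

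$$\frac{\langle y_1,y_{-1}\rangle}{|y_1||y_{-1}|}\cdot\frac{1+|u|^2-|v|^2}{1+|u|^2+|v|^2}\le1-\frac{2\varepsilon}3.$$

They have opposite signs with probability at least $\pi^{-1}\arccos(1-2\varepsilon/3)\ge0.36\sqrt\varepsilon$. In that case $\phi$ has a zero in $(-1,1)$. Subtracting the exceptional probabilities, which are $o(1)$, proves the lemma. $\square$

We next pass from one matrix to all matrices. Larsen and Nelson [25] use a related random construction to defeat all linear maps on a finite set. We need two results from learning theory.

- Suppose that a family of sets is defined by an existential formula over the reals with $O(d^2)$ parameters and variables and $O(d)$ polynomial conditions of bounded degree. Then its VC dimension is bounded by a polynomial in $d$ [26].
- If such a family has VC dimension at most $\nu$, then for any probability measure and any $p\in(0,1/2)$, some set of at most $C\nu p^{-1}\log(1/p)$ points meets every member of measure at least $p$ [27].

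**Lemma 6.** *For $d$ sufficiently large in terms of $\varepsilon$, there are $F_1,\dots,F_J\in SO(2d+1)$, with $J\le d^C$ and $\langle F_je_0,e_0\rangle\ge-1/2$, such that the kernel of every $A\in\mathbb R^{m\times(2d+1)}$ meets some $F_j\mathcal Z_\varepsilon$.*

*Proof.* Let $\mathcal R_A$ be the set of $F\in SO(2d+1)$ such that $\langle Fe_0,e_0\rangle\ge-1/2$ and $AFz=0$ for some $z\in\mathcal Z_\varepsilon$. For Haar-distributed $F$, the space $F^{-1}\ker A$ contains a uniformly random subspace of codimension $m$. By Lemma 5 and Chebyshev's inequality, $\mathcal R_A$ has measure at least

$$\frac{\sqrt\varepsilon}3-\frac4{2d+1}\ge\frac{\sqrt\varepsilon}4.$$

Within $SO(2d+1)$, membership in $\mathcal R_A$ is given by an existential formula with $O(d)$ conditions of degree at most $3$. Apply the two results above, and discard any selected rotation that lies in no $\mathcal R_A$. $\square$

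The last ingredient is proved in Appendix A.

**Lemma 7.** *Let $d$ be sufficiently large, and let $F_1,\dots,F_J\in SO(2d+1)$ satisfy $\langle F_je_0,e_0\rangle\ge-1/2$. There are a closed submanifold $\mathcal M\subset\mathbb R^{2d+1}$, diffeomorphic to $S^1\times S^{d-1}$, and points $p_1,\dots,p_J$ at mutual distances at least $8$, such that*

$$1-C/d\le\tau\le1,\qquad V_{\mathcal M}\le CJd\operatorname{vol}(S^{d-1}),$$

*and $p_j+F_jx\in\mathcal M$ whenever $x\in\Sigma$ and $|\langle x,e_0\rangle|\le3$.*

**Proof of Theorem 2.** Apply Lemma 7 to the rotations of Lemma 6. Since $\operatorname{vol}(S^{d-1})\le d(2\pi e/d)^{d/2}$ and $\tau^{-d}\le C$, we have $e^{\kappa d}\le CJd^2$. Hence $\kappa\le C(\log d)/d$.

Fix a smooth function $\chi$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Define

$$f(x)=C_1^{-1}\sum_{j=1}^J\chi(|x-p_j|)\,\langle F_je_0,x-p_j\rangle.$$

The summands vanish outside disjoint open balls. Thus $|f|\le1$ and $|\nabla f|\le1$ for a suitable absolute constant $C_1$.

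Given $A$, choose $j$ and $z\in\mathcal Z_\varepsilon$ with $AF_jz=0$, and take $\theta$ and $x_\pm$ from Lemma 4(b). The points $y_\pm=p_j+F_jx_\pm$ lie in $\mathcal M$ and satisfy $Ay_+=Ay_-$. Since $|x_\pm|^2=\theta^2+1<9$, we have $f(y_\pm)=\pm\theta/C_1$. Any function of $Ax$ therefore has error at least $\theta/C_1\ge\sqrt\varepsilon/C$ at one of the two points. $\square$

### 4.3. Proofs of the corollaries

**Proof of Corollary 1.** Gordon's inequality [28] and Gaussian concentration show that, with probability at least $1-2e^{-s^2/2}$, every unit secant $u$ of $\mathcal M$ satisfies

$$\sqrt{m-1}-w(\mathcal M)-s\le\sqrt m\,|Au|\le\sqrt m+w(\mathcal M)+s. \tag{15}$$

Theorem 1, applied with $\varepsilon/2$, gives $w(\mathcal M)\le(1-\varepsilon/10)\sqrt m$. Taking $s=\varepsilon\sqrt m/40$ yields (3) as soon as $m\ge40/\varepsilon$.

We now argue as in [1]. By (3), there is $y_0$ such that $\Psi(x)=(Ax-y_0)/(2R_{\mathcal M})$ maps $\mathcal M$ injectively into $[0,1]^m$. The function $f\circ\Psi^{-1}$ has Hölder constant at most $\Lambda'=\Lambda(40R_{\mathcal M}/\varepsilon)^\beta$. McShane's formula extends it to the cube with the same constant.

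By [29, Corollary 1.3], every such function on $[0,1]^m$ is uniformly approximated, with error at most $131\sqrt m\,\Lambda'(N^2L^2\log_3(N+2))^{-\beta/m}$, by a ReLU NN of depth $11L+18+2m$ and width $3^{m+3}\max\{m\lfloor N^{1/m}\rfloor,N+2\}$. Precede this network by the layer $\max\{\Psi,0\}$, which equals $\Psi$ on $\mathcal M$. $\square$

**Proof of Corollary 2.** Theorem 2 gives the lower bound for both versions of the statement. For the upper bound, (3) shows that every $f\in C(\mathcal M)$ is a continuous function of $Ax\in\mathbb R^m$, with $m=\lceil(4/3+\varepsilon)d\rceil$. ReLU NNs of width $m+1$ are dense in the continuous functions on any compact subset of $\mathbb R^m$ [30]. Absorb $A$ into their first affine map, let $d\to\infty$, and then let $\varepsilon\to0$. $\square$

## Appendix A. Proof of Lemma 7

We bend the axis of $\Sigma$ slowly along a closed framed curve. Distances between parameters of a closed curve are measured on its parameter circle. Put $v_j=F_je_0$.

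**The curve.** Fix a smooth simple closed plane curve containing a straight segment in the direction $e_0$. There is $C_0\ge1$ such that the unit-speed parametrization $\Gamma$ of any dilate of this curve satisfies $|\Gamma(s)-\Gamma(s')|\ge|s-s'|/C_0$. Set $T=16C_0+4$. Choose a dilate of length at most $CJ$, suitably translated, such that $\Gamma(s)=se_0$ for $0\le s\le T(J+1)$.

Let $\chi_0$ be smooth and supported in $[-1,1]$, with $|\chi_0|\le1$ and $\chi_0(s)=s$ for $|s|\le1/2$. Define

$$\gamma(s)=\Gamma(s)+\sum_{j=1}^J\chi_0(s-Tj)(v_j-e_0).$$

Its derivatives of orders $1$ to $3$ are bounded by $C$, and $|\gamma-\Gamma|\le2$. On the window $|s-Tj|\le T/2$,

$$\langle\gamma'(s),e_0+v_j\rangle=1+\langle e_0,v_j\rangle\ge\tfrac12. \tag{A.1}$$

It follows that

$$|\gamma(s)-\gamma(s')|\ge|s-s'|/C\qquad\text{for all }s,s'. \tag{A.2}$$

Indeed, for $|s-s'|\ge8C_0$ this follows from $|\gamma-\Gamma|\le2$. For closer parameters, either $\gamma=\Gamma$ at both, or both lie in one window and (A.1) applies. In particular, $|\gamma'|\ge1/C$.

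**The frame.** On the $j$th window, $\gamma'$ lies in a fixed plane containing $e_0$ and $v_j$. Elsewhere it lies in the plane of $\Gamma$. Let $R(s)$ rotate the relevant plane so that $R(s)e_0=\gamma'(s)/|\gamma'(s)|$, and fix its orthogonal complement. Near the ends of the windows $R=I$, so $R$ is smooth and periodic.

The rotation $R(Tj)^{-1}F_j$ fixes $e_0$. It therefore equals $\exp\Omega_j$ for a skew-symmetric matrix with $\Omega_je_0=0$ and $\|\Omega_j\|\le\pi$. Let $\omega$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-1/2,1/2]$. Set

$$F(s)=R(s)\exp\big(\omega(s-Tj)\Omega_j\big)$$

on the $j$th window, and $F=R$ elsewhere. Then $\|F'\|+\|F''\|\le C$ and $Fe_0=\gamma'/|\gamma'|$. For $|s-Tj|\le1/2$, we have $F=F_j$ and $\gamma'=v_j$.

Dilate $\gamma$ by a factor in $[d,2d]$, chosen so that its length $\ell\le CJd$ is a multiple of $2\sqrt2\pi$, the period of $\Sigma$. Parametrize the new curve and its frame by arclength $\theta$, keeping the names $\gamma$ and $F$. Now (A.2) still holds, $\gamma'=Fe_0$, and

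$$\|F'\|+\|F''\|\le C/d.$$

Moreover, $F=F_j$ on an interval of length at least $d$. Choose a multiple $\theta_j$ of $2\sqrt2\pi$ such that this interval contains $[\theta_j-4,\theta_j+4]$, and put $p_j=\gamma(\theta_j)$. By (A.2), these points have mutual distances at least $d/C\ge8$.

**The manifold.** On the convex cylinder $\mathbb R\times\{z\in\mathbb R^{2d}:|z|\le1\}$, define

$$\Theta(\theta,z)=\gamma(\theta)+F(\theta)(0,z),\qquad\mathcal M=\Theta(\Sigma).$$

The map $\Theta$ has period $\ell$ in $\theta$, and

$$\|D\Theta-F(\theta)\|\le C/d,\qquad\|D^2\Theta\|\le C/d. \tag{A.3}$$

By construction, $\mathcal M$ contains the required rigid copies of pieces of $\Sigma$.

Suppose that $x,y\in\Sigma$ and $|\Theta(y)-\Theta(x)|\le2$. The corresponding points of $\gamma$ are at distance at most $4$. By (A.2), after translating $y$ by a multiple of $\ell e_0$, we may assume $|y-x|\le C$. Taylor's formula and (A.3) give

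$$|\Theta(y)-\Theta(x)-D\Theta(x)(y-x)|\le C|y-x|^2/d.$$

In particular, $|\Theta(y)-\Theta(x)|\ge(1-C/d)|y-x|$. Thus $\Theta$ induces an embedding of $\Sigma/\ell\mathbb Ze_0\cong S^1\times S^{d-1}$. Since $D\Theta(x)$ maps $T_x\Sigma$ onto $T_{\Theta(x)}\mathcal M$, Lemma 4(a) also gives

$$\operatorname{dist}\big(\Theta(y)-\Theta(x),T_{\Theta(x)}\mathcal M\big)\le\tfrac12(1+C/d)\,|\Theta(y)-\Theta(x)|^2.$$

This inequality is trivial for points at distance greater than $2$. By (4), $\tau\ge1-C/d$. The chord between the points $p_j\pm F_j(0,n,0)$ has length $2$ and is normal at its endpoints, so $\tau\le1$.

Finally, the part of $\Sigma$ with $0\le\theta\le\ell$ has volume $\sqrt{3/2}\,\ell\operatorname{vol}(S^{d-1})$. By (A.3), $\Theta$ multiplies $d$-dimensional volume by at most $(1+C/d)^d$, which is bounded by an absolute constant. This proves the volume bound. $\square$

## References

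[1] D. Labate, J. Shi, Low dimensional approximation and generalization of multivariate functions on smooth manifolds using deep ReLU neural networks, Neural Networks 174 (2024).

[2] U. Shaham, A. Cloninger, R. R. Coifman, Provable approximation properties for deep neural networks, Appl. Comput. Harmon. Anal. 44 (2018) 537–557.

[3] M. Chen, H. Jiang, W. Liao, T. Zhao, Nonparametric regression on low-dimensional manifolds using deep ReLU networks: function approximation and statistical recovery, Inf. Inference 11 (2022) 1203–1253.

[4] R. Nakada, M. Imaizumi, Adaptive approximation and generalization of deep neural network with intrinsic dimensionality, J. Mach. Learn. Res. 21 (2020) 1–38.

[5] Z. Shen, H. Yang, S. Zhang, Deep network approximation characterized by number of neurons, Commun. Comput. Phys. 28 (2020) 1768–1811.

[6] Y. Jiao, G. Shen, Y. Lin, J. Huang, Deep nonparametric regression on approximate manifolds: nonasymptotic error bounds with polynomial prefactors, Ann. Statist. 51 (2023) 691–716.

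[7] H. Whitney, Differentiable manifolds, Ann. of Math. 37 (1936) 645–680.

[8] R. G. Baraniuk, M. B. Wakin, Random projections of smooth manifolds, Found. Comput. Math. 9 (2009) 51–77.

[9] K. L. Clarkson, Tighter bounds for random projections of manifolds, in: Symposium on Computational Geometry, 2008, pp. 39–48.

[10] A. Eftekhari, M. B. Wakin, New analysis of manifold embeddings and signal recovery from compressive measurements, Appl. Comput. Harmon. Anal. 39 (2015) 67–109.

[11] S. Dirksen, Dimensionality reduction with subgaussian matrices: a unified theory, Found. Comput. Math. 16 (2016) 1367–1396.

[12] M. Iwen, B. Schmidt, A. Tavakoli, On fast Johnson–Lindenstrauss embeddings of compact submanifolds of $\mathbb R^N$ with boundary, arXiv:2110.04193.

[13] S. Lahiri, P. Gao, S. Ganguli, Random projections of random manifolds, arXiv:1607.04331.

[14] M. Iwen, B. Schmidt, A. Tavakoli, Lower bounds on the low-distortion embedding dimension of submanifolds of $\mathbb R^n$, arXiv:2105.13512.

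[15] M. Iwen, B. Schmidt, A. Tavakoli, Characterizing unit spheres in Euclidean spaces via reach and volume, arXiv:2202.06161.

[16] F. Almgren, Optimal isoperimetric inequalities, Indiana Univ. Math. J. 35 (1986) 451–547.

[17] T. Nagler, S. Langer, Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension, arXiv:2602.03539.

[18] H. Federer, Curvature measures, Trans. Amer. Math. Soc. 93 (1959) 418–491.

[19] P. Niyogi, S. Smale, S. Weinberger, Finding the homology of submanifolds with high confidence from random samples, Discrete Comput. Geom. 39 (2008) 419–441.

[20] J.-D. Boissonnat, A. Lieutier, M. Wintraecken, The reach, metric distortion, geodesic convexity and the variation of tangent spaces, J. Appl. Comput. Topol. 3 (2019) 29–58.

[21] G. Huisken, Asymptotic behavior for singularities of the mean curvature flow, J. Differential Geom. 31 (1990) 285–299.

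[22] D. Attali, A. Lieutier, D. Salinas, Vietoris–Rips complexes also provide topologically correct reconstructions of sampled shapes, Comput. Geom. 46 (2013) 448–465.

[23] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[24] D. Amelunxen, M. Lotz, M. B. McCoy, J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, Inf. Inference 3 (2014) 224–294.

[25] K. G. Larsen, J. Nelson, The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction, in: ICALP, 2016, pp. 82:1–82:11.

[26] P. W. Goldberg, M. R. Jerrum, Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers, Machine Learning 18 (1995) 131–148.

[27] A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, J. ACM 36 (1989) 929–965.

[28] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, in: Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, pp. 84–106.

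[29] Z. Shen, H. Yang, S. Zhang, Optimal approximation rate of ReLU networks in terms of width and depth, J. Math. Pures Appl. 157 (2022) 101–135.

[30] B. Hanin, M. Sellke, Approximating continuous functions by ReLU nets of minimal width, arXiv:1710.11278.
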